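\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ptwo}{\mathbb{P}_2}
\newcommand{\X}{\mathsf{X}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Ca}{\mathsf{C}_\alpha}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of the rates for least-squares SDE models]{A short proof of the convergence rates of SDE models for Least-Squares Stochastic Gradient Descent}
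\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schertzer and Pillaud-Vivien proved exponential and polynomial convergence rates for the stochastic differential equation (SDE) that models least-squares stochastic gradient descent (SGD). They treat four cases separately: training or online, noiseless or noisy. We obtain all four from one short argument. After a change of Brownian motion the model is a linear SDE, and the polynomial rate follows from an integrating factor and Bernoulli's inequality. The proof uses no ellipticity, no regularity of the matrix square root and no nonlinear Gronwall lemma. For features with $\|X\|^2\le K$ it covers every step size $\gamma<2/K$. The same linear equation gives the heavy tails of the stationary distribution in a few lines.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient descent \cite{RM} replaces the gradient of a loss by its value on one random sample. It is often analysed through the SDE that has the same drift and the same noise covariance \cite{LTE}. For least squares this covariance depends on the position and may be degenerate, so the long-time behaviour differs from that of a Langevin diffusion.

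Schertzer and Pillaud-Vivien \cite{SP} described this behaviour. Their main result is a convergence theorem in four versions, according to whether SGD runs on the training or the population loss, and whether or not the data can be interpolated. Each version gives an exponential rate, governed by the smallest nonzero eigenvalue of the feature covariance, and a family of polynomial rates.

\para{Purpose and contributions.}
We prove a single statement, Theorem~\ref{thm:main}, that contains the four versions with the same or better constants (Corollaries~\ref{cor:noiseless} and~\ref{cor:noisy}). Two observations shorten the proof.

First, \emph{the model is a linear SDE}. The online equation is written with the symmetric square root of the noise covariance. In \cite{SP} this root is shown to be Lipschitz by differentiating it, solving a matrix Lyapunov equation and using an ellipticity assumption. A further, weighted Lipschitz bound is assumed for the polynomial rate. But the stochastic gradient is affine in the parameter, so its covariance has an affine factor, and the law of the process does not depend on the factor used. With the affine factor the labels cancel from the difference of two solutions. The four cases then reduce to the same homogeneous equation.

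Second, \emph{the polynomial rate is a linear estimate}. In \cite{SP} it comes from two applications of H\"older's inequality followed by a nonlinear Gronwall argument. Here we multiply the mean squared distance by a power of an affine function of time and differentiate once; see~\eqref{eq:weight}.

\para{Further related work.}
Two ingredients of \cite{SP} are kept. One is the synchronous coupling, used for discrete SGD in \cite{DDB}. The other is the uniform bound on $\E\langle h_t,\Sigma^{-\alpha}h_t\rangle$, where $h_t$ is the error, which goes back to Berthier, Bach and Gaillard \cite{BBG}. The idea of avoiding the square root by factoring the covariance through $L^2$ of the data law appears in Gess, Kassing and Konarovskyi \cite{GKK} and in \cite{CLNY}, where it serves for finite-time approximation. Lemma~\ref{lem:linear} is its least-squares case, in which the factor is finite-dimensional and affine, combined with a classical change of Brownian motion. One could instead keep the square root and use the Araki--Yamagami inequality \cite{AY}, as is done for minibatch noise in \cite{BSDE}. That route loses a factor $2$ and addresses only the unweighted bound. Polynomial time weights are familiar from Schonbek's Fourier splitting \cite{Sch}, and \eqref{eq:bernoulli} is the tangent-line form of an interpolation inequality of Nash type \cite{Nash}. Heavy tails of SGD and of a related diffusion are studied in \cite{GSZ,JK}.

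\para{Organisation of the paper.}
Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:model} recalls the SDE and puts it in linear form. Section~\ref{sec:results} states the theorem and specialises it to the noiseless and noisy cases. The proofs are in the Appendix. All references to \cite{SP}, and all comparisons with it, concern the arXiv text of July 2024.

\section{Set-up: the least-squares problem}\label{sec:setup}

Let $(X,Y)\in\R^d\times\R$ have law $\rho$. We assume that $Y^2$, $\|X\|^4$ and $Y^2\|X\|^2$ are integrable, which is what is needed for the loss and the noise covariance to be defined. The loss, the stochastic gradient and the feature covariance are
\[
L(\theta)=\tfrac12\E\big[(\langle\theta,X\rangle-Y)^2\big],\qquad
G(\theta)=(\langle\theta,X\rangle-Y)X,\qquad
\Sigma=\E[XX^\top]\neq0 .
\]
For \emph{online} SGD, $\rho$ is the population law. For \emph{training} SGD, $\rho=\frac1n\sum_{i=1}^n\delta_{(x_i,y_i)}$, and $\X\in\R^{n\times d}$ and $\y\in\R^n$ collect the inputs and outputs. The problem is \emph{noiseless} if $\min L=0$, and \emph{noisy} otherwise.

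Let $H=\Ran\Sigma$ and let $\mu$ be the smallest nonzero eigenvalue of $\Sigma$. Since $\E\langle w,X\rangle^2=0$ for $w\in\ker\Sigma$, we have $X\in H$ almost surely. Negative powers of $\Sigma$ are taken on $H$. When $\|X\|^2\le K$ almost surely, we set $K_0=K$ and $K_\alpha=\operatorname{ess\,sup}\langle X,\Sigma^{-\alpha}X\rangle$ for $\alpha>0$.

Fix a minimiser $\theta_*$ of $L$, so that $\E G(\theta)=\Sigma(\theta-\theta_*)$. We work on the affine space $\theta_*+H$, which is $\R^d$ when $\Sigma$ is invertible. Any given starting point $\theta_0$ lies in this space for the choice
\begin{equation}\label{eq:thetastar}
\theta_*=\Sigma^\dagger\E[YX]+(I-\Sigma^\dagger\Sigma)\theta_0 ,
\end{equation}
where $\dagger$ is the pseudo-inverse. For training SGD this is the point $\X^\dagger\y+(I-\X^\dagger\X)\theta_0$ used in \cite{SP}. We write $\Ptwo(\theta_*+H)$ for the laws on $\theta_*+H$ with a finite second moment, and $\W_2$ for the quadratic Wasserstein distance.

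\section{The continuous model and its linear form}\label{sec:model}

\subsection{The SDE models}
For a step size $\gamma>0$, the model is
\begin{equation}\label{eq:sde}
d\theta_t=-\Sigma(\theta_t-\theta_*)\,dt+\sqrt\gamma\,\sigma(\theta_t)\,dB_t,
\qquad \sigma(\theta)\sigma(\theta)^\top=\Cov G(\theta).
\end{equation}
The online model of \cite{SP} has $\sigma(\theta)=(\Cov G(\theta))^{1/2}$. The training model has
\[
\sigma(\theta)=n^{-1/2}\,\X^\top\diag(\X\theta-\y)\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big).
\]
We allow any Borel matrix-valued $\sigma$ satisfying the identity in \eqref{eq:sde}, with $B$ a Brownian motion of the matching dimension.

\subsection{The linear form}
For $h\in\R^d$ put $C(h)=\Cov(\langle h,X\rangle X)$. This matrix does not involve the label $Y$.

\begin{lemma}\label{lem:linear}
There is an affine map $S:\R^d\to\R^{d\times m}$, with linear part $A$ and with columns in $H$, such that
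\[
S(\theta)S(\theta)^\top=\Cov G(\theta),\qquad A(h)A(h)^\top=C(h).
\]
After enlarging the probability space, every solution of \eqref{eq:sde} solves
\begin{equation}\label{eq:linear}
d\theta_t=-\Sigma(\theta_t-\theta_*)\,dt+\sqrt\gamma\,S(\theta_t)\,dW_t
\end{equation}
for some Brownian motion $W$ in $\R^m$, and conversely.
\end{lemma}

In particular \eqref{eq:sde} has a weak solution, which is unique in law and stays in $\theta_*+H$ if it starts there. We write $\rho_t$ for the law of $\theta_t$.

The noise enters the rates through the following constants. For $\alpha\ge0$, call $k_\alpha$ \emph{admissible} if
\begin{equation}\label{eq:k}
\Tr\big(\Sigma^{-\alpha}C(h)\big)\le k_\alpha\langle h,\Sigma h\rangle\qquad\text{for all }h\in H .
\end{equation}
Admissible constants always exist, since the left side is a quadratic form in $h$ and $\Sigma$ is positive definite on $H$. Part (b) of the next lemma serves only to recover the constants of \cite{SP} exactly.

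\begin{lemma}\label{lem:constants}
Let $\alpha\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\|X\|^2\le K$ almost surely, every $k_\alpha\ge K_\alpha$ is admissible.
\item If $\|\Sigma^{-\alpha/2}(\sigma(\theta)-\sigma(\eta))\|_{\HS}^2\le k_\alpha\langle\theta-\eta,\Sigma(\theta-\eta)\rangle$ for all $\theta,\eta$, then $k_\alpha$ is admissible.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:model}.

\section{Training and online SGD}\label{sec:results}

\begin{theorem}\label{thm:main}
Let the constants $k_\alpha$ be admissible and suppose that $\kappa:=2-\gamma k_0>0$. Then \eqref{eq:sde} has a unique stationary distribution $\rho^*$ in $\Ptwo(\theta_*+H)$, and the following hold for every $\rho_0\in\Ptwo(\theta_*+H)$.
\begin{enumerate}[label=\bfseries(\roman*)]
\item {\bfseries Parametric rate.} For $t\ge0$,
\[
\W_2^2(\rho_t,\rho^*)\le \W_2^2(\rho_0,\rho^*)\,e^{-\kappa\mu t}.
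\]
\item {\bfseries Non-parametric rate.} For $t\ge0$, $\alpha>0$ and $\rho_0\ne\rho^*$,
\[
\W_2^2(\rho_t,\rho^*)\le\Big[\W_2(\rho_0,\rho^*)^{-2/\alpha}+\Ca t\Big]^{-\alpha},
\]
where, for any optimal coupling $(\theta_0,\Theta_*)$ of $\rho_0$ and $\rho^*$,
\[
\Ca=\frac\kappa\alpha\Big(\E\langle\theta_0-\Theta_*,\Sigma^{-\alpha}(\theta_0-\Theta_*)\rangle+\frac{\gamma k_\alpha}{\kappa}\W_2^2(\rho_0,\rho^*)\Big)^{-1/\alpha}.
\]
\item {\bfseries Interpolation.} If $L(\theta_*)=0$, then $\rho^*=\delta_{\theta_*}$ and $\theta_t\to\theta_*$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorems of \cite{SP} follow by choosing $k_\alpha$.

\subsection{The noiseless case}
Take $k_\alpha=K_\alpha$ and note that $\W_2^2(\rho_t,\delta_{\theta_*})=\E\|\theta_t-\theta_*\|^2$. Theorem~\ref{thm:main} then reads as follows, for training and online SGD alike.

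\begin{corollary}\label{cor:noiseless}
Suppose that $\min L=0$, that $\|X\|^2\le K$ almost surely and that $\gamma<2/K$. Let $\theta_0\in\R^d$, define $\theta_*$ by \eqref{eq:thetastar} and put $h_0=\theta_0-\theta_*$. Then $\theta_t\to\theta_*$ almost surely. If $h_0=0$ the process is constant. Otherwise, for all $t\ge0$ and $\alpha>0$,
\[
\E\|\theta_t-\theta_*\|^2\le\min\Big\{\|h_0\|^2e^{-\mu(2-\gamma K)t},\ \big[\|h_0\|^{-2/\alpha}+\Ca t\big]^{-\alpha}\Big\},
\]
where
\[
\Ca=\frac{2-\gamma K}{\alpha}\Big(\langle h_0,\Sigma^{-\alpha}h_0\rangle+\frac{\gamma K_\alpha}{2-\gamma K}\|h_0\|^2\Big)^{-1/\alpha}.
\]
\end{corollary}

This contains the theorems of \cite[Sections 4.1 and 5.1]{SP}. They assume $\gamma<1/(3K)$ and have the smaller prefactor $1/(2\alpha)$ in place of $(2-\gamma K)/\alpha$.

\subsection{The noisy case}
Here $\Sigma$ is invertible, as in \cite{SP}. Taking $k_\alpha=2c_\alpha K_\alpha$ in Lemma~\ref{lem:constants} and Theorem~\ref{thm:main} gives the next statement, in which $c=c_0$.

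\begin{corollary}\label{cor:noisy}
Suppose that one of the following holds for $\alpha\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\|X\|^2\le K$ almost surely, and $c_\alpha\ge1/2$;
\item $\|\Sigma^{-\alpha/2}(\sigma(\theta)-\sigma(\eta))\|_{\HS}^2\le 2c_\alpha K_\alpha\langle\theta-\eta,\Sigma(\theta-\eta)\rangle$ for all $\theta,\eta$.
\end{enumerate}
If $\gamma<1/(cK)$, there is a unique stationary distribution $\rho^*\in\Ptwo(\R^d)$. For all $\rho_0\neq\rho^*$ in $\Ptwo(\R^d)$, $t\ge0$ and $\alpha>0$,
\[
\W_2^2(\rho_t,\rho^*)\le\min\Big\{\W_2^2(\rho_0,\rho^*)e^{-2\mu(1-\gamma cK)t},\ \big[\W_2(\rho_0,\rho^*)^{-2/\alpha}+\Ca t\big]^{-\alpha}\Big\},
\]
where, with $(\theta_0,\Theta_*)$ an optimal coupling,
\[
\Ca=\frac{2(1-\gamma cK)}{\alpha}\Big(\E\langle\theta_0-\Theta_*,\Sigma^{-\alpha}(\theta_0-\Theta_*)\rangle+\frac{\gamma c_\alpha K_\alpha}{1-\gamma cK}\W_2^2(\rho_0,\rho^*)\Big)^{-1/\alpha}.
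\]
Existence, uniqueness and the exponential bound use the hypothesis only for $\alpha=0$.
\end{corollary}

The training theorem of \cite[Section 4.2]{SP} is case (a) with $c_\alpha=2$, restricted to $\gamma<1/(3K)$. The online theorem of \cite[Section 5.2]{SP} is case (b), where only the products $c_\alpha K_\alpha$ matter and $X$ need not be bounded. Case (a) with $c_\alpha=1/2$ improves the training theorem. It also gives the online theorem for bounded features with no ellipticity or Lipschitz hypothesis, and with $c=1/2$ where the proof in \cite{SP} gives a constant containing a factor $d^2$.

\begin{remark}
The noisy theorems of \cite{SP} display $(\W_2^2)^{-2/\alpha}$ where we have $\W_2^{-2/\alpha}$. This is a misprint: at $t=0$ it would assert $\W_2^2\le\W_2^4$, and the proofs there end with the exponent used here. Their online theorems also refer to the training equation, and the noiseless one defines $K_\alpha$ as a maximum over a sample. We read these as the population equation and the essential supremum.
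\end{remark}

\para{Heavy tails.}
The linear form also shortens the proof of moment explosion in \cite[Section 4.2]{SP} and makes the exponent explicit. This is not needed for the results above.

\begin{proposition}\label{prop:tails}
Suppose that $\Sigma$ is invertible, that $\gamma k_0<2$, that $G(\theta_*)$ is not almost surely zero, and that $v:=\min_{\|e\|=1}\Var(\langle e,X\rangle^2)>0$. Then $\rho^*$ has an infinite moment of order $p$ for every $p\geq2$ with $p>1+2\|\Sigma\|_{\mathrm{op}}/(\gamma v)$.
\end{proposition}

The proof is in Appendix~\ref{app:tails}. The conditions on the data hold almost surely for $n>d$ independent training points drawn from a density. Indeed, $\X$ is then injective, no $x_i$ vanishes, and $\Ran\X$ contains neither $\y$ nor any vector of $\{-1,1\}^n$. The proof in \cite{SP}, for $n\ge2d$, also appeals to generic data. Some such condition is necessary: if $d=1$ and every $x_i=1$, the model is an Ornstein--Uhlenbeck process.

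\section{Conclusion and Perspectives}

The four convergence theorems of \cite{SP} are one estimate on a homogeneous linear SDE whose law depends only on the features. The labels determine the limit $\rho^*$ but play no part in how fast two coupled trajectories approach each other. Proposition~\ref{prop:tails} bounds the tail index of $\rho^*$ through the moment growth of the same equation. It would be natural to look for the exact index there as well.

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:model} proves the two lemmas. Appendix~\ref{app:results} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:tails}. Besides It\^o's formula, L\'evy's characterisation of Brownian motion and the convergence of nonnegative supermartingales, we use two textbook facts.
\begin{itemize}
\item An SDE with affine coefficients has a unique strong solution, which is a Markov process. If its initial value is in $L^p$ with $p\ge2$, so is its supremum over any bounded time interval \cite[Chapter~2]{Mao}.
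\item On a Euclidean space, optimal couplings for $\W_2$ exist and $(\Ptwo,\W_2)$ is complete \cite[Theorems 4.1 and 6.18]{Vil}.
\end{itemize}

\section{The linear form: Proofs of Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\xi=(\xi_1,\dots,\xi_m)^\top$ be an orthonormal basis of the subspace of $L^2(\rho)$ spanned by the centred entries of $XX^\top$ and $YX$. Set
\[
S(\theta)=\E[G(\theta)\xi^\top],\qquad A(h)=\E[\langle h,X\rangle X\xi^\top].
\]
Then $S$ is affine with linear part $A$, and its columns lie in $H$ because $X$ does. Expanding in the basis gives $G(\theta)-\E G(\theta)=S(\theta)\xi$ and $\langle h,X\rangle X-\Sigma h=A(h)\xi$. Since $\E[\xi\xi^\top]=I$, the two covariance identities follow.

Let $(\theta_t)$ solve \eqref{eq:sde}, and evaluate all matrices at $\theta_t$. Put $U=S^\dagger\sigma$ and let $\Pi=S^\dagger S$, the orthogonal projection onto $(\ker S)^\perp$. From $\sigma\sigma^\top=SS^\top$ we get $UU^\top=\Pi$. We also get $\Ran\sigma=\Ran S$, whence $SU=\sigma$. With $B'$ an independent Brownian motion in $\R^m$, define
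\[
dW_t=U\,dB_t+(I-\Pi)\,dB'_t,\qquad W_0=0 .
\]
Its bracket is $(\Pi+I-\Pi)\,dt=I\,dt$, so $W$ is a Brownian motion, and $S\,dW_t=\sigma\,dB_t$. For the converse, exchange $S$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constants}]
(a) A covariance is dominated by the second moment, so
\[
\Tr(\Sigma^{-\alpha}C(h))\le\E\big[\langle h,X\rangle^2\langle X,\Sigma^{-\alpha}X\rangle\big]\le K_\alpha\langle h,\Sigma h\rangle .
\]
(b) As $s\to\infty$, we have $G(sh)/s\to\langle h,X\rangle X$ in $L^2(\rho)$ and $\sigma(0)/s\to0$. Hence
\[
\Tr(\Sigma^{-\alpha}C(h))=\lim_{s\to\infty}\frac{\|\Sigma^{-\alpha/2}\sigma(sh)\|_{\HS}^2}{s^2}
=\lim_{s\to\infty}\frac{\|\Sigma^{-\alpha/2}(\sigma(sh)-\sigma(0))\|_{\HS}^2}{s^2}\le k_\alpha\langle h,\Sigma h\rangle .\qedhere
\]
\end{proof}

\section{Training and online SGD: Proofs of Section~\ref{sec:results}}\label{app:results}

\subsection{Invariant measure and convergence}\label{app:main}

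\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:linear} we may work with \eqref{eq:linear}. Let $(\theta_t)$ and $(\eta_t)$ be two solutions driven by the same $W$, with square-integrable initial values in $\theta_*+H$. Their difference $h_t=\theta_t-\eta_t$ stays in $H$ and solves
\begin{equation}\label{eq:hom}
dh_t=-\Sigma h_t\,dt+\sqrt\gamma\,A(h_t)\,dW_t .
\end{equation}
For $\beta\in\R$ put $N_\beta(h)=\langle h,\Sigma^{-\beta}h\rangle$ and $u_\beta(t)=\E N_\beta(h_t)$. The generator $\Gen$ of \eqref{eq:hom} satisfies $\Gen N_\beta=-2N_{\beta-1}+\gamma\Tr(\Sigma^{-\beta}C)$. So \eqref{eq:k} gives, for $\alpha>0$,
\begin{equation}\label{eq:drift}
\Gen N_0\le-\kappa N_{-1},\qquad \Gen N_\alpha\le\gamma k_\alpha N_{-1}.
\end{equation}
On $[0,T]$ the local martingale $N_\beta(h_t)-\int_0^t\Gen N_\beta(h_s)\,ds$ is dominated by a multiple of the integrable variable $\sup_{s\le T}\|h_s\|^2$. It is therefore a martingale, and $u_\beta'(t)=\E\,\Gen N_\beta(h_t)$.

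\smallskip\noindent\emph{Exponential decay.}
By \eqref{eq:drift}, $u_0'\le-\kappa u_{-1}\le-\kappa\mu u_0$. Hence
\begin{equation}\label{eq:exp}
u_0(t)\le u_0(0)e^{-\kappa\mu t}.
\end{equation}

\smallskip\noindent\emph{Polynomial decay.}
Suppose $u_0(0)>0$. By \eqref{eq:drift}, $u_\alpha+\frac{\gamma k_\alpha}{\kappa}u_0$ is nonincreasing. Call its initial value $V$, so that $u_\alpha\le V$ at all times, and set
\[
\phi(t)=\big(V/u_0(0)\big)^{1/\alpha}+\kappa t/\alpha .
\]
Bernoulli's inequality says that $(\alpha+1)-\alpha z\le z^{-\alpha}$ for $z>0$. Taking $z=\phi\lambda$, for each nonzero eigenvalue $\lambda$ of $\Sigma$, gives
\begin{equation}\label{eq:bernoulli}
(\alpha+1)\phi^\alpha I-\alpha\phi^{\alpha+1}\Sigma\preceq\Sigma^{-\alpha}\qquad\text{on }H .
\end{equation}
Since $u_0'\le-\kappa u_{-1}=-\alpha\phi'u_{-1}$, it follows that
\begin{equation}\label{eq:weight}
(\phi^{\alpha+1}u_0)'\le\phi'\big[(\alpha+1)\phi^\alpha u_0-\alpha\phi^{\alpha+1}u_{-1}\big]\le\phi'u_\alpha\le V\phi' .
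\end{equation}
The functions $\phi^{\alpha+1}u_0$ and $V\phi$ agree at $t=0$. Therefore $\phi^{\alpha+1}u_0\le V\phi$, that is,
\begin{equation}\label{eq:poly}
u_0(t)\le V\phi(t)^{-\alpha}=\Big[u_0(0)^{-1/\alpha}+\frac\kappa\alpha V^{-1/\alpha}\,t\Big]^{-\alpha}.
\end{equation}

\smallskip\noindent\emph{The stationary distribution.}
Let $P_t$ be the map $\rho_0\mapsto\rho_t$ on $\Ptwo(\theta_*+H)$. Starting $(\theta_0,\eta_0)$ from an optimal coupling, \eqref{eq:exp} shows that $P_1$ is a strict contraction for $\W_2$. It thus has a unique fixed point $\rho^*$. Since $P_t$ commutes with $P_1$, the law $P_t\rho^*$ is also fixed by $P_1$, and so equals $\rho^*$. Hence $\rho^*$ is the unique stationary distribution in $\Ptwo(\theta_*+H)$.

Now let $(\theta_0,\eta_0)=(\theta_0,\Theta_*)$ be an optimal coupling of $\rho_0$ and $\rho^*$. Then $\W_2^2(\rho_t,\rho^*)\le u_0(t)$, with equality at $t=0$. So \eqref{eq:exp} gives (i) and \eqref{eq:poly} gives (ii).

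\smallskip\noindent\emph{Interpolation.}
If $L(\theta_*)=0$, then $G(\theta_*)=0$ almost surely, so $S(\theta_*)=0$ and $\eta_t\equiv\theta_*$ is a solution. Hence $\rho^*=\delta_{\theta_*}$. By \eqref{eq:drift}, $\|\theta_t-\theta_*\|^2$ is a nonnegative supermartingale, so it converges almost surely. Its limit is $0$ by \eqref{eq:exp} and Fatou's lemma.
\end{proof}

\subsection{Heavy tails}\label{app:tails}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
A constant solution of \eqref{eq:linear} must equal $\theta_*$ and satisfy $S(\theta_*)=0$, which forces $G(\theta_*)=0$ almost surely. So $\rho^*$ is not a Dirac mass.

Suppose that $\rho^*$ has a finite moment of order $p$, and start the coupling \eqref{eq:hom} from independent $\theta_0,\eta_0\sim\rho^*$. Then $M(t)=\E\|h_t\|^p$ is bounded, by stationarity, and $M(0)>0$. For $h\neq0$ and $e=h/\|h\|$ we have
\[
\Tr C(h)\ge\langle e,C(h)e\rangle=\|h\|^2\Var(\langle e,X\rangle^2)\ge v\|h\|^2 .
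\]
With $b=p\big(\tfrac\gamma2(p-1)v-\|\Sigma\|_{\mathrm{op}}\big)>0$, it follows that
\[
\Gen\|h\|^p=p\|h\|^{p-2}\Big[-\langle h,\Sigma h\rangle+\frac\gamma2\Tr C(h)+\frac\gamma2(p-2)\langle e,C(h)e\rangle\Big]\ge b\|h\|^p .
\]
At $h=0$ both $\Gen\|h\|^p$ and $b\|h\|^p$ vanish. Since $\sup_{s\le T}\|h_s\|^p$ is integrable, we may take expectations as before and obtain $M'\ge bM$. This contradicts the boundedness of $M$.
\end{proof}

\end{document}
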